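# The Price of the Originating Round under Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic bandits with reward-dependent delays, a report gives an arm and a reward but not the round that produced it. We determine how much this omission can cost. If a class of two-armed instances has minimax regret at most $R\ge1$ when reports are stamped with their origin, then its minimax regret without stamps is $O(\min\{T,(RT)^{3/4}\})$. For every $R$ and $T$, some class attains this order. The same holds for each fixed number of arms, up to the fourth root of a logarithm. Constant regret can therefore become $T^{3/4}$, and $T^{1/3}$ is the exact rate at which removing stamps can make regret linear. With gaps bounded below, the worst-case loss is cubic up to logarithms, and it occurs in a model of scheduled audits. The upper bounds convert any stamped learner and assume nothing about the delays.

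## 1. Introduction

Suppose a random sample of a classifier's predictions is audited on a fixed schedule, while users comment on other predictions at other times. Audits are unbiased and comments are not. A learner who knows the age of each report can keep only the audits. A learner who sees just the classifier's label and the verdict receives the two streams mixed.

The second learner operates in the protocol of Lancewicki et al. (2021). Han (2026) bounds its regret through suboptimal-arm delay cutoffs, using estimators designed to work without pull ages. Yet every learner-independent lower bound in that paper remains valid when reports carry their originating round (see its Apps. C.2, D and U.3). We ask whether the omission ever changes the order of regret, and by how much it can do so.

Let $\Gamma_K(R,T)$ be the largest unstamped minimax regret among $K$-armed classes whose stamped minimax regret is at most $R$. For all $R,T\ge1$,

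$$
\Gamma_2(R,T)=\Theta\bigl(\min\{T,(RT)^{3/4}\}\bigr)
$$

(Theorem 1). In the audit example, an audit probability $q$ permits regret $\widetilde O(1/q)$ with stamps. Without them, immediate audits cost $\widetilde\Theta(1/q^2)$, and audits spread over $n$ ages can cost $\widetilde\Theta(n/q^2)$ (Theorem 4).

The upper bound comes from *signed replay*. It plays uniformly at random, estimates each joint law of age and reward by a signed measure, and integrates the stamped learner against these measures. For fixed $K$, order $m^3$ rounds suffice to estimate how that learner would allocate its first $m$ pulls. No report is ever matched to a pull (Section 4).

The lower bounds perturb a geometric delay by Rudin–Shapiro signs. A stamped learner detects the perturbation from one early report. Without stamps, no adaptive pull sequence can amplify it (Section 5).

## 2. Model and Algorithm

### 2.1 Actions, Stamps, and Regret

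There are $K\ge2$ arms and a known horizon $T$. Each round has a vector of potential rewards $Y(i)\in[0,1]$ and delays $D(i)\in\mathbb N_0\cup\{\infty\}$. These vectors are iid with an arbitrary law $P$, and each is independent of the action in its round. A pull in round $s$ with finite delay $D$ reports at the end of round $s+D$.

An *unstamped* learner sees its own actions and each round's multiset of arriving (arm, reward) pairs. A *stamped* learner also sees the origin $s$ of every report. Both may randomize.

Let $\Delta_i$ be the gap of arm $i$ and $N_i(t)$ its pull count through round $t$. A learner $\pi$ has regret $R_t(\pi,P)=\sum_i\Delta_i\mathbb EN_i(t)$ in its first $t$ rounds. For a class $\mathcal P$, put

$$
V_T(\mathcal P)=\inf_{\pi\text{ unstamped}}\ \sup_{P\in\mathcal P}R_T(\pi,P),
$$

and define $V_T^{\rm st}(\mathcal P)$ with stamped learners. Then

$$
\Gamma_K(R,T)=\sup\{V_T(\mathcal P):V^{\rm st}_T(\mathcal P)\le R\}.
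$$

The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.2 Signed Replay

Fix a stamped learner $\pi$ and a depth $m\le T$. The *truncated outcome* of a pull is $(D,Y)$ if $D<m$, and a symbol $\bot$ otherwise. Let $\mathcal Z$ be the set of these outcomes and $f_i$ their law on arm $i$.

Give each arm a stack of $m$ truncated outcomes, to be used in pull order. For stacks $z\in\mathcal Z^{Km}$, let $\psi_i(z)\in[0,1]$ be the expected fraction of its first $m$ rounds that $\pi$ spends on arm $i$. This function depends only on $\pi$. The true allocation is

$$
\phi_i=\frac{\mathbb EN_i(m)}m=\int\psi_i\;d\bigl(f_1^{\otimes m}\otimes\cdots\otimes f_K^{\otimes m}\bigr).\tag{1}
$$

During exploration, actions are iid uniform. A *segment for arm $i$ after round $a$* consists of the next $W+2m$ rounds. Its scoring set is $I=\{a+m+1,\ldots,a+m+W\}$. Put $\omega_s=K$ if round $s$ pulls arm $i$, and $\omega_s=-K/(K-1)$ otherwise.

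For bounded $g$ on $\mathcal Z$, let $g_0(d,y)=g(d,y)-g(\bot)$ for $0\le d<m$, and let $g_0$ vanish at all other ages. Define

$$
\widehat f(g)=g(\bot)+\frac1W\sum_{s\in I}\omega_s\sum_{(t,y)}\bigl[g_0(t-s,y)-g_0(t-s+m,y)\bigr].\tag{2}
$$

The inner sum runs over the arrival rounds and rewards of arm $i$'s reports in the segment. Thus $\widehat f$ is an observable, finitely supported signed measure of total mass one. The subtracted term cancels the mean contribution of unrelated reports, up to a small drift.

A *trial* consists of $Km$ consecutive segments, $m$ for each arm. It returns $\widehat\phi$, obtained from (1) by replacing each factor with its own segment estimate. For a confidence parameter $L\ge1$ and a large absolute constant $C_1$, trials use

$$
W=\lceil C_1K^4L^4m^2\rceil.\tag{3}
$$

A trial lasts at most $3KmW$ rounds.

**Algorithm 1 (signed replay).** The inputs are $\pi,m,L$ and an integer $k$. Play stops at the horizon.

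1. Run $k$ trials, and let $\bar\phi_i$ be a median of their $i$-th coordinates.
2. In every remaining round, pull arm $i$ with probability proportional to $(\bar\phi_i-1/(4K))_+$. If all weights vanish, pull arm 1.

## 3. Guarantees from Any Stamped Learner

**Theorem 1 (price of the originating round).** For all $R,T\ge1$,

$$
c\min\{T,(RT)^{3/4}\}\le\Gamma_2(R,T)\le C\min\{T,(RT)^{3/4}\}.\tag{4}
$$

For every $K\ge2$ there is a constant $C_K$ such that, for $1\le R\le T^{1/3}$,

$$
c(RT)^{3/4}\le\Gamma_K(R,T)\le C_K(RT)^{3/4}\log^{1/4}(eT/R^3).\tag{5}
$$

With $x=R^3/T$, the upper bound in (5) equals $C_KT(x\log(e/x))^{1/4}$. This gives a threshold with no logarithmic gap.

**Corollary 1 (cube-root threshold).** Fix $K$. Every sequence of classes with $V_T^{\rm st}(\mathcal P_T)=o(T^{1/3})$ has $V_T(\mathcal P_T)=o(T)$. For each $\varepsilon>0$, some sequence has $V_T^{\rm st}(\mathcal P_T)\le\varepsilon T^{1/3}$ and $V_T(\mathcal P_T)=\Omega(T)$.

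The underlying reduction holds instance by instance.

**Theorem 2 (replay without delay assumptions).** Fix a stamped learner $\pi$, an integer $1\le m\le T$ and $\delta\in[1/m,1]$. On every instance $P$, Algorithm 1 with $L=1$ and $k=\lceil\log(2K/\delta)\rceil$ has regret at most

$$
CK^5m^3\log(eK/\delta)+\frac{2T}{m}R_m(\pi,P)+\delta T.\tag{6}
$$

Balancing $m^3$ against $RT/m$ gives the exponent $3/4$. For two arms, a sequential version removes the logarithm (App. B.3).

**Corollary 2 (at most cubic at fixed gaps).** If every positive gap in $\mathcal P$ is at least $\Delta$, then

$$
V_T(\mathcal P)\le CK^8\log^5(eKT)\,\bigl(1+V_T^{\rm st}(\mathcal P)/\Delta\bigr)^3.
$$

These bounds do not depend on the size of the class or on any delay quantile. Rewards may be continuous, and any arm may be silent.

## 4. One Segment per Simulated Pull

Spacing out pulls does not recover their stamps. Some arm must be played in every round, and old pulls can report arbitrarily late. Those late reports also make the factors of a trial dependent, so we need a variance bound that is conditional on the past.

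For the analysis, continue uniform play forever. Let $\mathcal G_a$ be generated by the actions and the *stamped* reports through round $a$.

**Lemma 1 (one segment).** Let $L\ge1$ and $W\ge\max\{m^2,C_0K^4L^4\}$, where $C_0$ is a large absolute constant. Every instance admits deterministic measures $\rho_i$ on $[0,1]$ of mass at most $8L$, and events $E_a\in\mathcal G_a$, with the following properties.

1. The event $E=\bigcap_{a\le W^2}E_a$ has probability at least $1-e^{-L}/W$.
2. For a segment for arm $i$ after round $a\le W^2$, and any bounded $\mathcal G_a$-measurable $g$, we have $\mathbb E[\widehat f(g)\mid\mathcal G_a]=f_i(g)$. On $E_a$,

$$
\operatorname{Var}(\widehat f(g)\mid\mathcal G_a)\le\frac{CK}{W}\sum_{d=0}^{m-1}\int g_0(d,y)^2\rho_i(dy).\tag{7}
$$

A bound in terms of $\sup|g|$ would not suffice. In a trial, $g$ is an integral against earlier signed estimates, and its supremum can be exponentially large. Because $\rho_i$ is deterministic, (7) requires only the second moment of $g$ at each fixed point.

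Define a *corrected* segment by replacing $\widehat f$ with $f_i$ when $a>W^2$ or $E_a$ fails. This is a proof device. On $E$, it changes no trial that ends by round $W^2$.

**Lemma 2 (one trial).** Under (3), a corrected trial after round $a$ satisfies, for every $i$,

$$
\Pr\bigl(|\widehat\phi_i-\phi_i|>1/(4K)\mid\mathcal G_a\bigr)\le1/64.
$$

**Proof.** Let $\nu_j$ be the product of the first $j$ corrected estimates, and put $v=32CKLm/W$ with $C$ from (7). All moments below are conditional on $\mathcal G_a$. We show by induction that, for each deterministic $\psi:\mathcal Z^j\to[-1,1]$, the integral $\nu_j(\psi)$ is unbiased and has variance at most $(1+v)^j-1$. Its second moment is then at most $(1+v)^j$. The case $j=0$ is trivial.

Let the $j$-th segment be for arm $i'$, and apply Lemma 1 to $g(z)=\nu_{j-1}(\psi(\cdot,z))$. Given the past of that segment, $\nu_j(\psi)$ has mean $\nu_{j-1}(\psi')$, where $\psi'=\int\psi(\cdot,z)f_{i'}(dz)$. By induction, this mean is unbiased and has variance at most $(1+v)^{j-1}-1$.

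At each fixed $(d,y)$, induction also gives $\mathbb Eg_0(d,y)^2\le4(1+v)^{j-1}$. The expectation of the bound (7) is therefore at most $v(1+v)^{j-1}$. The law of total variance completes the induction.

Finally, (3) makes $(1+v)^{Km}-1\le1/(1024K^2)$ for large $C_1$. Chebyshev's inequality proves the lemma. $\square$

Call the event in Lemma 2 a *miss*. By successive conditioning, for each coordinate,

$$
\Pr(\text{at least half of $k$ consecutive corrected trials miss})\le2^k64^{-k/2}=4^{-k}.\tag{8}
$$

This also holds conditionally when the first trial starts at a stopping time.

## 5. Information Limits

Let $n\ge2$ be a power of two. The Rudin–Shapiro polynomials (Rudin, 1959) are defined by $p_0=p_0'=1$ and

$$
p_{j+1}=p_j+z^{2^j}p_j',\qquad p'_{j+1}=p_j-z^{2^j}p_j'.
$$

The parallelogram law gives $|p_j|^2+|p_j'|^2=2^{j+1}$ on the unit circle. With $2^j=n/2$, define signs $\sigma_0,\ldots,\sigma_{n-1}$ by $\sum_d\sigma_dz^d=(1-z)p_j(z^2)$, and put $\sigma_d=0$ elsewhere. The signs sum to zero, their partial sums lie in $\{-1,0,1\}$, and

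$$
\sup_{|z|=1}\Bigl|\sum_d\sigma_dz^d\Bigr|^2\le4n.\tag{9}
$$

For $\tau\ge\max\{n^2,2^{12}\}$ and $\theta\in\{0,1\}$, let $\lambda_\theta$ be the delay law with hazard

$$
\Pr(D=d\mid D\ge d)=(1+\theta\sigma_d)/\tau.
$$

Thus $\lambda_0$ is geometric, while $\lambda_1$ forbids half of the first $n$ ages.

Consider a randomized controller that chooses in each round whether to pull ($x_t=1$) or skip ($x_t=0$). Pulls have independent delays with law $\lambda_\theta$, and the controller sees only the number of reports in each round. Let $\mathbb P_\theta$ be the law of its private seed and $T$-round transcript. Put $M=\sum_{t\le T}(1-x_t)$.

**Lemma 3 (information requires skipped rounds).** Every controller satisfies

$$
\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le C\left(\frac{n\,\mathbb E_1M+T}{\tau^2}+\frac{n\log\tau}{\tau}\right).\tag{10}
$$

At $\tau=n^2$, stamps distinguish the two laws in order $n$ rounds. Without stamps, a reliable test needs order $n^3$ skipped rounds or order $n^4$ rounds in total.

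**Theorem 3 (two instances suffice).** For $K\ge2$ and $1\le R\le T^{1/3}$, there is a class of two instances with $V_T^{\rm st}\le R$ and $V_T\ge c(RT)^{3/4}$.

That class ties one arm's delay law to another arm's mean. The audit class has no such tie. For a set of ages $S$, let $\mathcal A(S,q)$ consist of all two-armed Bernoulli instances with gap at least $1/16$ in which, for each arm, the event $\{D\in S\}$ is independent of the reward and has probability at least $q$. Reporting at other ages is unrestricted.

**Theorem 4 (scheduled audits).** Let $S=\{d:\sigma_d=1\}$ and $0<q\le2^{-15}/n$. Then

$$
V_T^{\rm st}(\mathcal A(S,q))\le\frac{C\log(eT)}q,\qquad
c\min\Bigl\{T,\frac n{q^2}\Bigr\}\le V_T(\mathcal A(S,q))\le\frac{Cn\log^5(eT)}{q^2}.
$$

The lower bound uses only instances whose suboptimal arm has delay quantile at most $h=\lceil n/q^2\rceil$ at level $1-\Delta_i/4$.

For $n=2$ we have $S=\{0\}$, so even immediate audits give a quadratic separation. Taking $q=2^{-15}/n$ shows that the cube in Corollary 2 cannot be lowered.

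The latter choice also bears on Han's Proposition 1, which gives regret $O(h+\log(eT))$ for two-armed instances with constant gap and cutoff $h$. On the audited instances with this cutoff and $T\ge h$, the term $h$ is necessary without stamps. With stamps, regret is $O(h^{1/3}\log(eT))$.

## 6. Related Work

Lancewicki et al. (2021) and Han (2026) are the closest work. The hidden reward mass in Theorem 4 follows the device of Han's Theorems 5–6. Joulani et al. (2013) work with stamps, although their queue reduction for outcome-independent delays needs only arm labels. Tang et al. (2024) use pull times to exploit a known reward–delay relation. Li et al. (2019) give upper bounds for adversarial bandits without stamps, and Pike-Burke et al. (2018) remove the arm labels as well. We know of no earlier separation of the stamped and unstamped protocols for iid reward–delay laws, and of no earlier general conversion between them.

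Unmatched pulls and reports are the arrivals and departures of an infinite-server queue. Brown (1970) estimates the service law from such data. Estimator (2) is a finite-sample form of the cross-correlation approach of Brillinger (1974). Goldenshluger (2015) points to the lack of an explicit likelihood as the obstacle to lower bounds, and passes to a Gaussian model. Lemma 3 treats the queue directly and allows adaptive arrivals.

Evaluating a bandit algorithm on uniformly logged data is the replay idea of Li et al. (2011), which needs matched records. Inserting unbiased estimates into a multilinear form is familiar from U-statistics (Hoeffding, 1948) and classical shadows (Huang et al., 2020). Lemma 1 extends this to factors coupled by unbounded delays.

## 7. Conclusion and Limitations

For two arms, omitting the originating round turns minimax regret $R$ into $\Theta(\min\{T,(RT)^{3/4}\})$ in the worst case. For each fixed $K$, sublinear regret is guaranteed to survive exactly when the stamped rate is $o(T^{1/3})$.

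These are worst cases over classes, and the extremal classes depend on $T$. They do not show that stamps help on a class defined by cutoffs alone. Signed replay is not computationally efficient. Open questions include the dependence on $K$, the logarithm in (5) for $K\ge3$, and whether the exponent $3/4$ is attained when each arm's law varies separately.

## Appendix A. The Segment Bound

**Roadmap.** Appendix A proves Lemma 1, and B derives the general upper bounds. Appendix C proves Lemma 3. Theorems 3–4 are proved in D.

### A.1 The dominating measure

Fix an arm with outcome $(D,Y)$, and fix $a\le W^2$. Put $F(k)=\Pr(D\ge k)$ for $k\le\infty$, and $\kappa=1/(8L)$. Since $\Pr(F(D)\le u)\le u$, we have $\mathbb EF(D)^{-\beta}\le1/(1-\beta)$ for $0\le\beta<1$. Hence

$$
\rho(dy)=\mathbb E[F(D)^{\kappa-1};Y\in dy]
$$

has mass at most $8L$ and dominates the law of $Y$. Let $\mathcal H$ be the Hilbert space of functions $\gamma(d,y)$ supported on $-m\le d<m$, with $\|\gamma\|^2=\sum_d\int\gamma(d,y)^2\rho(dy)$.

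For an origin $r\le a$, put $u_r=\Pr(D>a-r)$. Let $\chi_r$ indicate that round $r$ pulled the arm and is still unreported after round $a$. The $\chi_r$ are independent with means $u_r/K$. Discard origins with $u_r=0$, and define $B_r:\mathcal H\to\mathbb R^I$ by

$$
(B_r\gamma)_s=u_r^{-1}\,\mathbb E\gamma(r+D-s,Y).
$$

For $s\in I$ the integrand vanishes unless $D>a-r$, so this is a conditional expectation given $D>a-r$. We claim

$$
\sum_ru_rB_r^*B_r\preceq W,\qquad \sum_ru_rB_rB_r^*\preceq3m,\qquad\|B_r\|^2\le u_r^{-\kappa}.\tag{A1}
$$

Jensen's inequality gives $\sum_ru_r(B_r\gamma)_s^2\le\|\gamma\|^2$ for each $s$, which proves the first bound. For the others, extend $v\in\mathbb R^I$ by zero. Cauchy–Schwarz applied to $\langle v,B_r\gamma\rangle=u_r^{-1}\mathbb E\sum_dv_{r+D-d}\gamma(d,Y)$ gives

$$
\|B_r^*v\|^2\le u_r^{-2}\,\mathbb E\Bigl[F(D)^{1-\kappa}\sum_{d=-m}^{m-1}v_{r+D-d}^2\Bigr].
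$$

This integrand also vanishes unless $D>a-r$, in which case $F(D)\le u_r$. The third bound follows. Multiplying by $u_r$ and summing over $r$ gives at most $2m\|v\|^2\,\mathbb EF(D)^{-\kappa}\le3m\|v\|^2$, which is the second.

### A.2 A concentration event for old pulls

Call $r$ *rare* if $u_r<W^{-4L}$. All other origins have $u_r^{-\kappa}\le\sqrt W$. Put $\eta_r=\chi_r-\mathbb E\chi_r$ and $\Xi=\sum_r\eta_rB_r$. Let $\Xi_0$ be the same sum over non-rare origins. The event $E_a$ requires, for every arm, that

1. no rare origin has $\chi_r=1$;
2. $\sum\chi_ru_r^{-\kappa}\le6W$ over the non-rare origins in any $3W$ consecutive rounds;
3. $\|\Xi_0\|\le4\sqrt W$.

If condition 1 fails for some $a\le W^2$, then some $r\le W^2$ has $F(D_r)<W^{-4L}$. This has probability at most $W^{2-4L}$ per arm.

Each sum in condition 2 has mean at most $3W$ and independent terms in $[0,\sqrt W]$. By Chernoff's bound it exceeds $6W$ with probability at most $e^{-\sqrt W}$.

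For condition 3, put $\Sigma=\sum_ru_rB_rB_r^*$. The variables $\eta_r^2-\mathbb E\eta_r^2$ and $\eta_r\eta_{r'}$, $r<r'$, are orthogonal, and $\mathbb E\eta_r^4\le\mathbb E\eta_r^2\le u_r$. By (A1) and $m^2\le W$,

$$
\mathbb E\|\Xi_0^*\Xi_0-\mathbb E\,\Xi_0^*\Xi_0\|_{\rm HS}^2\le\sqrt W\operatorname{tr}\Sigma+2\operatorname{tr}\Sigma^2\le21W^2.
$$

Since $\mathbb E\,\Xi_0^*\Xi_0\preceq W$, we obtain $\mathbb E\|\Xi_0\|^2\le6W$.

We use Theorem 1.1 of Klein and Rio (2005). Let $Z$ be a countable supremum of sums of centered functions of independent variables. If every function is bounded in absolute value by $b$ and every sum has variance at most $V$, then for $x>0$,

$$
\Pr(Z\ge\mathbb EZ+x)\le\exp\Bigl(-\frac{x^2}{2V+4b\,\mathbb EZ+3bx}\Bigr).
$$

Apply this to $\|\Xi_0\|=\sup\sum_r\eta_r\langle v,B_r\gamma\rangle$, with $v,\gamma$ ranging over countable dense sets of unit vectors. By (A1) we may take $b=W^{1/4}$ and $V=3m$. With $x=\sqrt W$, condition 3 fails with probability at most $e^{-W^{1/4}/19}$.

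A union bound gives

$$
\Pr(E^c)\le K\bigl(W^{2-4L}+W^4e^{-\sqrt W}+W^2e^{-W^{1/4}/19}\bigr)\le e^{-L}/W
$$

for large $C_0$. On $E_a$, rare origins contribute at most $\sum u_r^{1-\kappa/2}\le W^2W^{-15/4}\le1$ to $\|\Xi\|$. Therefore

$$
\|\Xi\|\le5\sqrt W\quad\text{on }E_a.\tag{A2}
$$

### A.3 Conditional mean and variance

The event $E_a$ does not involve $g$, so after conditioning on $\mathcal G_a$ we may treat $g$ as fixed. The rounds remain independent under this conditioning, because $\mathcal G_a$ reveals a separate function of each round. Rounds after $a$ keep their original law.

Put $\gamma(d,y)=g_0(d,y)-g_0(d+m,y)$, so that $\|\gamma\|^2=2\|g_0\|^2$. Let $x_r$ indicate a pull of the arm in round $r$, and define

$$
H_{s,r}=x_r\gamma(r+D_r-s,Y_r),\qquad\bar H_{s,r}=\mathbb E[H_{s,r}\mid\mathcal G_a].
$$

Then $H_{s,s}=x_sg_0(D_s,Y_s)$ and $\mathbb E\omega_sH_{s,s}=f_i(g)-g(\bot)$. Also $\mathbb E\omega_s=0$ and $\mathbb E\omega_s^2\le2K$. We have $W(\widehat f(g)-f_i(g))=U_1+U_2+U_3$, where

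$$
\begin{aligned}
U_1&=\sum_{s\in I}(\omega_sH_{s,s}-\mathbb E\omega_sH_{s,s}),\\
U_2&=\sum_{s\in I}\sum_{r\ne s}\omega_s(H_{s,r}-\bar H_{s,r}),\\
U_3&=\sum_{s\in I}\omega_s\sum_{r\ne s}\bar H_{s,r}.
\end{aligned}
$$

Each has conditional mean zero, which proves unbiasedness. It remains to bound each conditional second moment by $CKW\|g_0\|^2$ on $E_a$. For $U_1$ this holds because its terms are independent, with variance at most $K\|g_0\|^2$.

In $U_2$, the term $(s,r)$ is orthogonal to every other term except possibly $(r,s)$. Hence

$$
\mathbb E[U_2^2\mid\mathcal G_a]\le4K\sum_{s,r}\mathbb E[H_{s,r}^2\mid\mathcal G_a].
$$

Origins $r>a$ contribute at most $W\|\gamma\|^2$ to the sum. Origins $r\le a$ contribute at most

$$
\mathbb E_{(D,Y)}\Bigl[\sum_d\gamma(d,Y)^2\sum_{r\le a:\ a<r+D\le a+3W}\frac{\chi_r}{u_r}\Bigr]\le6W\|\gamma\|^2.
$$

Here we used $u_r^{-1}\le u_r^{-\kappa}F(D)^{\kappa-1}$ on $\{D>a-r\}$, together with conditions 1–2.

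For $U_3$, note that $\bar H_{s,r}=\chi_r(B_r\gamma)_s$ when $r\le a$. Thus

$$
\sum_{r\ne s}\bar H_{s,r}=(\Xi\gamma)_s-\mathbb EH_{s,s}+\sum_{r\ge1}\mathbb EH_{s,r}.
$$

By (A2), the first two terms have squares summing over $s$ to at most $CW\|g_0\|^2$. In the third, the two windows cancel except for the drift

$$
\sum_{r\ge1}\mathbb EH_{s,r}=\frac1K\sum_{d=0}^{m-1}\mathbb E[g_0(d,Y);\,s+d-m\le D<s+d].
$$

For fixed $d$ and $D$, at most $m$ values of $s$ satisfy this condition. By Cauchy–Schwarz, the squares sum to at most $m^2\|g_0\|^2\le W\|g_0\|^2$. The $\omega_s$ are independent with variance at most $2K$, so $U_3$ obeys the required bound. This proves (7). $\square$

## Appendix B. Regret Upper Bounds

### B.1 Theorem 2 and the bound for fixed $K$

Since $k\le2Km$, exploration lasts at most $3kKmW\le W^2$ rounds. Its length is bounded by the first term of (6). By Lemma 1 and (8), all medians are within $1/(4K)$ of their targets, except with probability $1/W+K4^{-k}\le\delta$.

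In that case the weights in Algorithm 1 lie between $\phi_i-1/(2K)$ and $\phi_i$, so they sum to at least $1/2$. Arm $i$ is then pulled with probability at most $2\phi_i$. Since $\sum_i\Delta_i\phi_i=R_m(\pi,P)/m$, this proves (6).

For (5), take $\pi$ with regret at most $2R$ on the class. Put $u=(T/R^3)^{1/4}$ and $\Lambda=\log(eu)\le u$. Choose $m=\lceil Ru\Lambda^{-1/4}\rceil$ and $\delta=R/m$. Then $R\le m\le T$ and $1/\delta\le2u$. Because $R^3u^3=T/u=(RT)^{3/4}$, each term of (6) is at most $C_K(RT)^{3/4}\Lambda^{1/4}$. $\square$

### B.2 Corollary 2

Take $\pi$ with regret at most $V_T^{\rm st}+\Delta$, and put $m=\lceil4K(1+V_T^{\rm st}/\Delta)\rceil$. The claim is trivial if $m>T$. Otherwise every suboptimal arm has $\phi_i\le1/(4K)$, while some arm has $\phi_i\ge1/K$.

Use $L=\log(eKT)$ and $k=\lceil L\rceil$ trials, then commit to the largest median. This arm is optimal except with probability $e^{-L}+K4^{-k}\le1/T$. Exploration lasts at most $3kKmW\le W^2$ rounds, and $3kKmW\le CK^5L^5m^3$. $\square$

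### B.3 Two arms without a logarithm

Put $R'=\lceil2R\rceil$ and take $\pi$ with regret at most $R'$ on the class. If $T<R'^3$, the trivial bound $T$ suffices. Otherwise put $m_j=2^jR'$, and let $J\ge0$ be the largest integer with $m_J\le(R'T)^{1/4}$.

Start with arm 1 as the incumbent. At level $j=1,\ldots,J$, run up to $j$ trials with depth $m_j$, $L=1$ and the corresponding $W_j$ from (3). A trial votes for arm 1 if $\widehat\phi_1\ge1/2$, and for arm 2 otherwise. End the level as soon as the incumbent holds a strict majority of that level's votes. If this never happens, replace the incumbent. After level $J$, commit to the incumbent.

Level $j$ ends by round $12jm_jW_j\le W_j^2$. Its actual and corrected trials therefore agree except with probability $1/W_j\le4^{-j}$.

Let the gap be $\Delta>0$, and let $e_j$ be the probability that the incumbent is suboptimal after level $j$. Call level $j$ *reliable* if $\Delta\ge4\cdot2^{-j}$. At such a level the suboptimal arm has $\phi_i\le R'/(m_j\Delta)\le1/4$, so a wrong vote requires a miss. For corrected trials, (8) gives two facts.

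- A suboptimal incumbent survives with probability at most $\sum_{k\ge1}4^{-k}=1/3$.
- An optimal incumbent is replaced with probability at most $4^{-j}$, and its level uses at most $4/3$ trials in expectation.

Thus $e_j\le e_{j-1}/3+2\cdot4^{-j}$ at reliable levels. At the other levels $\Delta<4\cdot2^{-j}$. Induction from $e_0\le1$ gives

$$
\Delta e_j\le4\cdot2^{-j}\quad\text{for all }j.
$$

Now multiply the expected number of trials at level $j$ by $\Delta$. The product is at most $4j2^{-j}\le2$ at an unreliable level, and at most $4/3+j\Delta e_{j-1}+j4^{-j}\le6$ at a reliable one. Exploration therefore costs at most $C\sum_jm_j^3\le Cm_J^3$, and commitment costs at most $4TR'/m_J$. Both are $O((RT)^{3/4})$. Truncation at the horizon only lowers them. This proves the upper bound in (4). $\square$

## Appendix C. The Information Bound

All expectations in this appendix are under $\theta=1$. Draw a potential delay $D_s$ in every round, including skipped rounds. Let $Z_t$ be the number of reports in round $t$, and let

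$$
Q_t=\sum_{s\le t}x_s-\sum_{s<t}Z_s
$$

be the pending count after that round's action. This count is observable. Among the pending pulls, let $\nu_t$ be the number with age below $n$, and let $X_t$ be the sum of the signs $\sigma_{t-s}$ over their origins $s$.

### C.1 One round

Under $\theta=0$, the law of $Z_t$ given the visible past is $\operatorname{Bin}(Q_t,1/\tau)$. By the chain rule and convexity of relative entropy, it suffices to compare this binomial with the law of $Z_t$ under $\theta=1$ given the *stamped* past.

Given that past, the pending pulls report independently. The likelihood ratio of their report indicators is $\prod_s(1+\epsilon\sigma_{t-s}\xi_s)$. Here $\epsilon^2=1/(\tau-1)$, and $\xi_s$ is the indicator standardized under $\theta=0$. Conditioning on the sum of the indicators averages this ratio over permutations. Products of distinct $\xi_s$ are orthonormal, so the chi-squared divergence of the sum is

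$$
\sum_{k=1}^{\nu_t}\epsilon^{2k}\,\frac{e_k^2}{\binom{Q_t}k},
$$

where $e_k$ is the $k$-th elementary symmetric polynomial of the pending signs.

We have $e_1=X_t$ and $|e_k|\le\binom{\nu_t}k$. Put $y=\epsilon^2\nu_t^2/Q_t\le1$. The $k$-th term is at most $y^k/k!$, so the terms with $k\ge2$ sum to at most $y^2$. Using $\nu_t^2\le\tau$ and $\operatorname{KL}\le\chi^2$,

$$
\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le\frac4\tau\,\mathbb E\sum_{t\le T}J_t,\qquad J_t=\frac{X_t^2}{Q_t}+\frac{\nu_t^2}{Q_t^2},\tag{C1}
$$

with $J_t=0$ when $Q_t=0$.

### C.2 Charging information to pulls

Put $w(j)=(1/j-1/\tau)_+$ for $j\ge1$, and $w(0)=w(1)$. Define $H=\mathbb E\sum_{t\le T}x_tw(Q_t)$. We show

$$
\mathbb E\sum_tJ_t\le C\Bigl(\frac{n\,\mathbb EM+n+T}\tau+nH\Bigr).\tag{C2}
$$

Divide time into blocks of $n$ rounds. Fix a block $B$, and let $B^+$ be its union with the preceding block, if any. For $t\in B^+$, let $\bar Q_t$ be $Q_t$ plus the number of reports in $B^+$ before round $t$. This sequence is nondecreasing, and

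$$
w(\bar Q_t)\le w(Q_s)\qquad\text{for }s\le t\text{ in }B^+.\tag{C3}
$$

First consider $t\in B$ with $1\le Q_t<\bar Q_t/2$, and write $k=\bar Q_t\ge3$. List by origin the pulls that are pending at some time in $B^+$. More than half of the first $k$ must report within $B^+$. Each hazard is at most $2/\tau$. By a union bound over reporting rounds, any $j$ specified list entries all report within $B^+$ with probability at most $(4n/\tau)^j\le(4/\sqrt\tau)^j$. Since $J_t\le Q_t+1\le k$ and $\tau\ge2^{12}$, this case contributes to $\mathbb EJ_t$ at most

$$
\sum_{k\ge3}k\,2^k(4/\sqrt\tau)^{\lfloor k/2\rfloor+1}\le C/\tau.
$$

In the remaining case with $Q_t\ge1$, we have $1/Q_t\le2/\tau+2w(\bar Q_t)$. Set $x_s=0$ for $s\le0$, and put

$$
G_t=\sum_{t-n<s<t}x_s\mathbf1\{D_s<n\}.
$$

The convolution $(\sigma*x)_t$ differs from $X_t$ only through recent pulls that have already reported. Hence $|X_t|\le|(\sigma*x)_t|+G_t$. Also $\nu_t/Q_t\le1$ gives $\nu_t^2/Q_t^2\le8/\tau+4\nu_tw(\bar Q_t)$. Therefore

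$$
J_t\le\frac C\tau\bigl[(\sigma*x)_t^2+G_t^2+1\bigr]+Cw(\bar Q_t)\bigl[(\sigma*x)_t^2+G_t^2+\nu_t\bigr].
$$

For the first bracket, write $x=1-(1-x)$ on $[1,T]$. The response to the constant input is a partial sum of the signs. It has absolute value at most one and vanishes for $t\ge n$. Parseval's identity and (9) then give $\sum_{t\le T}(\sigma*x)_t^2\le2n+8nM$. The variable $G_t$ is at most a binomial variable of mean at most $2n^2/\tau\le2$, so $\mathbb EG_t^2\le6$.

For the second bracket, causality and (9) give, for every $t'\in B^+$,

$$
\sum_{t\in B,\,t\le t'}(\sigma*x)_t^2\le4n\sum_{s\in B^+,\,s\le t'}x_s.
$$

On each path, the nonincreasing weights $w(\bar Q_t)$ are a nonnegative combination of prefix indicators. Combining these inequalities and using (C3),

$$
\sum_{t\in B}w(\bar Q_t)(\sigma*x)_t^2\le4n\sum_{s\in B^+}x_sw(Q_s).
$$

The expected sum over blocks is at most $8nH$. Finally, (C3) gives

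$$
w(\bar Q_t)(G_t^2+\nu_t)\le\sum_{t-n<s\le t}x_sw(Q_s)\Bigl(1+2\sum_{s\le s'<t}\mathbf1\{D_{s'}<n\}\Bigr).
$$

The last factor is independent of $x_sw(Q_s)$ and has mean at most five. These terms contribute at most $5nH$, which proves (C2).

### C.3 A potential for the pending count

Let $\Phi(j)=\sum_{l=1}^jw(l)\le\log(e\tau)$. A pull in round $t$ raises the potential of the pending count by $w(Q_t)$. Hence $H$ is at most $\log(e\tau)$ plus the expected total decrease caused by reports.

For $0\le l<j$ we have $j\le(l+1)(j-l)$, and so

$$
w(j-l)=\frac{(\tau-j+l)_+}{\tau(j-l)}\le\frac{((\tau-j)_++1)(l+1)^2}{\tau j}.
$$

When $Q_t\ge1$, the decrease in round $t$ is therefore at most $Z_t^3((\tau-Q_t)_++1)/(\tau Q_t)$. Given the stamped past, $Z_t$ is dominated by $\operatorname{Bin}(Q_t,2/\tau)$, whose third moment is at most $C(Q_t/\tau)(1+Q_t^2/\tau^2)$. Thus

$$
H\le\log(e\tau)+\frac C{\tau^2}\sum_{t\le T}\mathbb E\bigl[(\tau-Q_t)_++1+Q_t^2/\tau^2\bigr].\tag{C4}
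$$

Compare $Q_t$ with the count under constant pulling, $\widetilde Q_t=\sum_{s\le t}\mathbf1\{D_s\ge t-s\}\ge Q_t$. This is a sum of independent indicators. Its mean and variance are at most $\mathbb E(D+1)\le n+\tau\le2\tau$, so $\mathbb EQ_t^2\le6\tau^2$. From $\Pr(D\ge d)\ge(1-2n/\tau)(1-1/\tau)^d$ we also get

$$
\mathbb E\widetilde Q_t\ge\tau-2n-\tau(1-1/\tau)^t.
$$

It follows that $\sum_t\mathbb E(\tau-\widetilde Q_t)_+\le4\sqrt\tau\,T+\tau^2$.

A skipped round $s$ adds at most $D_s+1$ to $\sum_t(\widetilde Q_t-Q_t)$, and $D_s$ is independent of $x_s$. That sum therefore has mean at most $2\tau\,\mathbb EM$. Substituting into (C4),

$$
H\le C\bigl(\log\tau+\mathbb EM/\tau+T\tau^{-3/2}\bigr).
$$

Together with (C1), (C2) and $n\le\sqrt\tau$, this proves (10). $\square$

## Appendix D. Regret Separations

We use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Thm. 14.2): for every event $A$,

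$$
\mathbb P_1(A)+\mathbb P_0(A^c)\ge\tfrac12e^{-\operatorname{KL}(\mathbb P_1,\mathbb P_0)}.\tag{D1}
$$

### D.1 Theorem 3 and the lower bounds in Theorem 1

Let $n$ be the least power of two that is at least $\max\{64,(RT)^{1/4}\}$. Then $R\le n\le64(RT)^{1/4}$ and $T\le n^4$. Put $\tau=n^2$ and $\Delta=R/(5n)$.

In instance $P_\theta$, arm 1 has reward $1/2$ and delay law $\lambda_\theta$. Arm 2 has reward zero in $P_1$ and $1/2+\Delta$ in $P_0$. Any further arms have reward zero. Only arm 1 reports.

A stamped learner pulls arm 1 until it sees a report of an age $d$ with $\sigma_d=-1$, and then switches to arm 2 for good. In $P_1$ it never switches and has zero regret. In $P_0$, each pull has such a delay with probability at least $(n/2\tau)(1-n/\tau)\ge1/(4n)$. The switch occurs after at most $5n$ rounds in expectation, so the regret is at most $R$.

An unstamped learner is a controller as in Lemma 3, with $x_t$ indicating a pull of arm 1. Its regret is $\mathbb E_1M/2$ in $P_1$ and at least $\Delta\,\mathbb E_0(T-M)$ in $P_0$. If $\mathbb E_1M>n^3$, the former exceeds $(RT)^{3/4}/2$. Otherwise (10) is bounded by an absolute constant. Then (D1) with $A=\{M\ge T/2\}$ shows that the two regrets sum to at least $c\Delta T$, and $\Delta T\ge(RT)^{3/4}/320$.

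This proves Theorem 3 and the lower bound in (5). For $R>T^{1/3}$, monotonicity of $\Gamma_K$ in $R$ gives $\Gamma_K(R,T)\ge cT$, which completes (4). $\square$

### D.2 Theorem 4

**Stamped upper bound.** Pull each arm $\lceil C\log(eT)/q\rceil$ times, play arbitrarily for $n\le1/q$ more rounds, and commit to the better audited average. Audited rewards are iid with the arm's true mean. By the Chernoff and Hoeffding bounds, the choice is wrong with probability at most $1/T$.

**Unstamped upper bound.** Apply Lemma 1 with $m=n$, $L=\log(eT)$ and $W=\lceil CL^4n/q^2\rceil$. Use the test functions $\mathbf1\{d\in S\}$ and $y\mathbf1\{d\in S\}$, both zero at $\bot$. On an arm of mean $\mu_i$, their targets are $q_i=\Pr(D(i)\in S)\ge q$ and $q_i\mu_i$.

For large $C$, (7) and Chebyshev's inequality show that a corrected segment errs by more than $q/100$ with conditional probability at most $1/64$. Take medians over $\lceil L\rceil$ segments per arm, which uses at most $6\lceil L\rceil W\le W^2$ rounds. As in (8), all four medians are within $q/100$ of their targets, except with probability $C/T$. Each ratio then estimates $\mu_i$ within $2/99<1/32$. Committing to the larger ratio gives regret $O(LW)$.

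**Lower bound.** Put $\tau=n/(8q)\ge2^{12}n^2$. The audit probabilities $s_\theta=\lambda_\theta(S)$ satisfy

$$
1-2^{-12}\le\frac{s_\theta}{4q(1+\theta)}\le1.
$$

Let $\mu^{(\theta)}=s_\theta/(s_\theta+s_0)$, so that $\mu^{(0)}=1/2$ and $\mu^{(1)}\in[0.66,0.67]$. In instance $\theta$, a pull of arm 1 has one of three types.

| Probability | Reward | Delay |
|---|---|---|
| $1/4$ | $1$ | law $\lambda_\theta$ |
| $1/4$ | $0$ | law $\lambda_0$ |
| $1/2$ | Bernoulli$(2\mu^{(\theta)}-1/2)$ | $h$ |

Both its mean and its mean given $D\in S$ equal $\mu^{(\theta)}$. For a binary reward this is the required independence. Its audit probability is $(s_\theta+s_0)/4\ge q$. Arm 2 has a Bernoulli$(7/12)$ reward and an independent delay with law $\lambda_0$.

Both instances lie in $\mathcal A(S,q)$, and their optimal arms differ. Every arm has $\Pr(D>h)\le e^{-h/(2\tau)}\le1/64$, which proves the quantile claim.

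Consider the first $t=\min\{T,h\}$ rounds, during which the third type cannot report. Reveal the type of each arm-1 pull as soon as it is made. A controller can generate from its private seed the types and all reports other than those of the first type. Thus Lemma 3 applies with horizon $t$ and with $x_s$ indicating a pull of the first type.

Since $M\le h$ and $nh/\tau^2\le128$, the divergence is bounded by an absolute constant. Apply (D1) to $\{N_1(t)<t/2\}$. Both gaps are at least $1/16$, so one of the two instances has regret at least $ct$. $\square$
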